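# Fractional Covering Bounds on the Partition Function with State-Dependent Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional covering bound on the partition function gives each region one covering number. We ask whether this number may depend on the state of the region. We show that the resulting entropy bound is valid exactly when every variable is covered in every configuration. The bound is still computed by a concave program and tightened by a convex one. It can be asymptotically exact where all bounds built from constant counting numbers on regions of size $o(n)$ are asymptotically trivial.

When variables are covered at most once, the corresponding relative entropy inequality holds with a loss. For regions of size $s$ and arbitrary alphabets, this loss lies between the orders $\ln\ln s$ and $\ln s\ln\ln s$. Consequently, the partition function can be approximated in polynomial time whenever, in each configuration, the non-negative interaction potentials at each variable add up to at most a constant times $1/(\ln s\ln\ln s)$. Dobrushin's criterion stops at order $1/s$.

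## 1 Introduction

In many graphical models the dependencies change with the configuration. A record in a clustering model interacts only with the cluster it joins, and a high-order potential in vision often rewards a few patterns and ignores the rest [4, 23]. A variable may belong to a great many regions although few of them matter in any one configuration.

Upper bounds on the partition function do not usually see this structure. In the fractional covering bound of Hazan, Peng and Shashua [16], each variable divides one unit of weight among the regions that contain it. The division is optimized for the model, but it is the same in all configurations. A region that matters only in a rare state must be paid for in all of its states.

In this paper we attach covering numbers to the states of regions, and ask which such numbers give valid bounds and what is gained. Numbers that cover each variable at least once in each configuration bound the entropy with no loss, and no other numbers do. Numbers that cover each variable at most once bound the relative entropy with a loss that is unbounded, but only polylogarithmic in the size of the regions. The second fact yields an approximation scheme for the partition function, and a tail bound, whose dependence on the order of the model is exponentially better than in the earlier results discussed in Section 7.

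After fixing notation, we characterize the valid coverings and derive the programs that compute and tighten their bounds. We then treat under-covered models and the approximation scheme. Finally, we evaluate both inequalities on explicit families of models.

## 2 Notations, Problem Setup and Background

Let $x=(x_1,\dots,x_n)$ range over a product of finite alphabets. Given a family $\mathcal R$ of nonempty regions $r\subseteq\{1,\dots,n\}$ and real potentials $\phi_r$, the model is

$$\pi(x)=\frac1Z\exp\Big(\sum_{r\in\mathcal R}\phi_r(x_r)\Big).$$

Its *order* is the largest size of a region. For an arbitrary distribution $p$ we write $p_r$ for its marginals, $H(p)$ for its entropy and $D(p\|q)$ for its relative entropy from $q$. The Gibbs variational principle states that $\ln Z=\max_p\{\sum_r E_p\phi_r+H(p)\}$.

Shearer's inequality [8, 12, 19] gives $H(p)\le\sum_r c_rH(p_r)$ whenever $c_r\ge0$ and $\sum_{r\ni i}c_r\ge1$ for all $i$. The bound of [16] substitutes this into the variational principle and maximizes over the local polytope $L(G)$. This polytope consists of the beliefs $b_r$ that are consistent along the edges of a region graph $G$.

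A *pattern* $\sigma=(r,x_r)$ is a region together with one of its states. We identify it with the event that the region is in that state, and denote its indicator by $1_\sigma$ and its probability under $p$ by $p_\sigma$. We write $i\in\sigma$ for $i\in r$, and $\sigma_i$ for the value that $\sigma$ prescribes to $i$.

State-dependent covering numbers are weights $c_\sigma=c_r(x_r)\ge0$. Their *load* on variable $i$ in configuration $x$ is

$$w_i(x)=\sum_{r\ni i}c_r(x_r).$$

We call $c$ a *covering* if $w_i(x)\ge1$ for all $i,x$, and a *packing* if $w_i(x)\le1$ for all $i,x$.

We also use $d(a,b)=a\ln(a/b)-a+b$, with $0\ln0=0$ and $d(0,0)=0$. This function is non-negative, jointly convex and positively homogeneous. The inequality $d(a,be^u)\ge0$ can be written as

$$au-d(a,b)\le b(e^u-1).\tag{1}$$

Throughout, $C$ is an absolute constant that may change from line to line, and $(u)_+=\max(u,0)$.

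## 3 Computing and Tightening State-Dependent Upper Bounds

The usual proof of Shearer's inequality expands each region entropy by the chain rule and compares conditional entropies term by term. This comparison fails when the weight of a term depends on later variables. We therefore treat all the variables of a pattern together.

**Theorem 1.** *Assume every alphabet has at least two letters, and let $c_\sigma\ge0$. The inequality*

$$H(p)\le-\sum_{r,x_r}c_r(x_r)\,p_r(x_r)\ln p_r(x_r)\tag{2}$$

*holds for every distribution $p$ if and only if $c$ is a covering.*

**Proof:** On the support of $p$ let $\ell_i(x)=-\ln p(x_i\mid x_{<i})\ge0$, so that $H(p)=\sum_iE_p\ell_i$. For every pattern $\sigma$,

$$E_p\Big[1_\sigma\exp\sum_{i\in\sigma}\ell_i\Big]=\sum_{x\in\sigma,\ p(x)>0}\ \prod_{i\notin\sigma}p(x_i\mid x_{<i})\le1,$$

as one sees by summing out the free variables from last to first. Jensen's inequality under $p(\cdot\mid\sigma)$ gives

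$$E_p\Big[1_\sigma\sum_{i\in\sigma}\ell_i\Big]\le-p_\sigma\ln p_\sigma.$$

Multiply by $c_\sigma$ and sum. The right side of (2) is then at least $\sum_iE_p[w_i\ell_i]$, which is at least $H(p)$ for a covering.

Conversely, fix $i$ and $x$, and let $x'$ differ from $x$ only at $i$. Give mass $t$ to $x$ and $1-t$ to $x'$. The patterns that contain $x$ but not $x'$ have total weight $w_i(x)$. As $t\to0$, inequality (2) becomes

$$t\ln(1/t)\le w_i(x)\,t\ln(1/t)+O(t),$$

so $w_i(x)\ge1$. □

Recognizing coverings is coNP-hard already for order three, since minimizing $w_i(x)$ can encode a maximum cut. For tightening we use the sufficient condition

$$\sum_{r\ni i}\ \min_{x_r:\,x_i=a}c_r(x_r)\ge1\qquad\text{for all }i,a.\tag{3}$$

It lets each value of a variable choose its own division of the unit weight. It contains all constant coverings. For pairwise models it contains all coverings, because two regions containing $i$ then share no other variable.

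As in [16], messages $\lambda$ on the edges of $G$ reparametrize the potentials as

$$\hat\phi_r=\phi_r+\sum_{u\text{ child of }r}\lambda_{u\to r}-\sum_{v\text{ parent of }r}\lambda_{r\to v}.$$

**Theorem 2.** *For every covering $c$,*

$$\ln Z\le U(c):=\max_{b\in L(G)}\sum_{r,x_r}b_r(x_r)\big(\phi_r(x_r)-c_r(x_r)\ln b_r(x_r)\big).$$

*This program is concave, and its value equals*

$$\inf_{\lambda,\nu}\ \sum_r\nu_r+\sum_{r,x_r}c_r(x_r)\exp\Big(\frac{\hat\phi_r(x_r)-\nu_r}{c_r(x_r)}-1\Big),$$

*where a term with $c_r(x_r)=0$ stands for the constraint $\hat\phi_r(x_r)\le\nu_r$. The dual objective is jointly convex in $(\lambda,\nu,c)$. Tightening over (3) is therefore one convex program, of size polynomial in the size of the potential tables.*

**Proof:** The bound follows from (2) and the variational principle. Introduce multipliers $\lambda$ for consistency and $\nu$ for normalization. The Lagrangian separates over patterns, and $\sup_{b\ge0}b(u-c\ln b)=ce^{u/c-1}$, with the stated convention at $c=0$. Strong duality holds because the constraints are linear and the uniform beliefs are feasible and strictly positive.

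The function $ce^{u/c-1}$ is the perspective of a convex function, hence jointly convex. Condition (3) becomes linear after adding one variable for each minimum. □

## 4 Bounding Under-Covered Models

Constant numbers that cover a variable less than once can be completed by adding weight to its singleton region. This leads to the relative entropy form of Shearer's inequality, $\sum_rc_rD(p_r\|q_r)\le D(p\|q)$ for product distributions $q$, which is dual to Finner's inequality [11]. For a state-dependent packing the deficit $1-w_i(x)$ depends on other variables, so singletons cannot fill it.

Let $\Lambda(s)$ be the least constant such that

$$\sum_\sigma c_\sigma\,d(p_\sigma,q_\sigma)\le\Lambda(s)\,D(p\|q)\tag{4}$$

for all $n$, all alphabets, all packings of order at most $s$, all positive product distributions $q$ and all $p$. It is non-decreasing in $s$ and at least one.

We bound $\Lambda(s)$ by revealing the variables in random order. The packing property enters only through the following consequence. For every distribution $\mu$ and function $g\ge0$,

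$$\sum_{\sigma\ni i}c_\sigma\,\mu_\sigma\,g(\sigma_i)=E_\mu[w_i(x)g(x_i)]\le E_\mu\,g(x_i).\tag{5}$$

We first control the effect of revealing one variable.

**Theorem 3.** *Let $c$ be a packing of order at most $s$, where $s\ge3$. Let $p,q$ be positive, with $q$ a product. Put $L_i=p_i/q_i$ and $D_i=D(p_i\|q_i)$, and for $i\in\sigma$ put*

$$d_\sigma=d(p_\sigma,q_\sigma),\qquad d_{\sigma,i}=d\big(p_\sigma,L_i(\sigma_i)q_\sigma\big).$$

*Then for every $\eta\ge1$,*

$$\sum_\sigma c_\sigma\sum_{i\in\sigma}(d_\sigma-d_{\sigma,i})\le\frac1\eta\sum_\sigma c_\sigma d_\sigma+C\eta\,(\ln\ln s)\sum_iD_i,\tag{6}$$

*and for every $i$,*

$$\sum_{\sigma\ni i}c_\sigma(d_\sigma-2d_{\sigma,i})_+\le CD_i.\tag{7}$$

**Proof:** *Truncation.* Let $y_i=\min(L_i-1,1)$ and $\rho_i=(\ln L_i-1)_+$. When a pattern is present, functions of variable $i$ are evaluated at $\sigma_i$. Since $\ln L_i\le y_i+\rho_i$ and $L_i-1\ge y_i$,

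$$d_\sigma-d_{\sigma,i}=p_\sigma\ln L_i-q_\sigma(L_i-1)\le(p_\sigma-q_\sigma)y_i+p_\sigma\rho_i.\tag{8}$$

Each of $L_i\rho_i$, $(1+L_i)y_i^2$ and $L_i-1-y_i$ is at most $Cd(L_i,1)$. Indeed, the ratios are continuous in $L_i$ away from $1$, and stay bounded near $1$ and at infinity.

Put $m_i=-E_qy_i=E_q(L_i-1-y_i)\in[0,1]$. Because $E_qd(L_i,1)=D_i$, we obtain

$$E_p\rho_i+E_py_i^2+E_qy_i^2+m_i\le CD_i.\tag{9}$$

By (8), and by (1) with $u=2y_i$,

$$d_\sigma-2d_{\sigma,i}\le q_\sigma(e^{2y_i}-1-2y_i)+2p_\sigma\rho_i\le5q_\sigma y_i^2+2p_\sigma\rho_i.$$

Together with (5) and (9), this proves (7).

For (6), center the truncated variables. Let

$$\xi_i=y_i+m_i,\qquad v_i=\xi_i^2+E_q\xi_i^2,\qquad Y_\sigma=\sum_{i\in\sigma}\xi_i,\qquad V_\sigma=\sum_{i\in\sigma}v_i.$$

Set $z_\sigma=|Y_\sigma|/\sqrt{V_\sigma}\le\sqrt s$, with $z_\sigma=0$ if $V_\sigma=0$. By (9), $E_pv_i+E_qv_i\le CD_i$. Hence (5) gives

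$$\sum_\sigma c_\sigma(p_\sigma+q_\sigma)V_\sigma\le C\sum_iD_i.\tag{10}$$

By (8), (5) and (9), the left side of (6) is at most

$$\sum_\sigma c_\sigma|p_\sigma-q_\sigma||Y_\sigma|+C\sum_iD_i.\tag{11}$$

*Tilting.* We show that patterns with large $z_\sigma$ carry little weight, since otherwise a tilt of $q$ would overload some variable. For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$. Since $E_q\xi_j=0$, the measure

$$q_j(a)\exp\big(t\xi_j(a)-t^2v_j(a)/2\big)$$

has mass at most one for every real $t$. It is also pointwise at most $\sqrt e\,q_j(a)$.

Fix $i,a,t$. Apply (5) to a product distribution that sets $x_i=a$ and dominates these measures at every $j\ne i$. This gives

$$\sum_{\sigma\ni i:\ \sigma_i=a}c_\sigma q_\sigma\,e^{tY_\sigma-t^2V_\sigma/2}\le\sqrt e\,q_i(a).\tag{12}$$

Suppose $z_\sigma\ge1$. Call $i\in\sigma$ heavy if $v_i(\sigma_i)\ge V_\sigma/(2s)$. The heavy variables contribute at least half of $V_\sigma$. For a heavy $i$, the number $t^*=Y_\sigma/V_\sigma$ satisfies

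$$(2s)^{-1/2}\le|t^*|\sqrt{v_i(\sigma_i)}\le\sqrt s.$$

Let $\Theta=\{\pm2^j:j\in\mathbb Z,\ |j|\le\log_2(4s)\}$ and $N=|\Theta|\le C\ln s$. For some $\theta\in\Theta$, the number $t=\theta/\sqrt{v_i(\sigma_i)}$ lies between $t^*/2$ and $t^*$. For this $t$,

$$tY_\sigma-t^2V_\sigma/2\ge\tfrac38z_\sigma^2.$$

Now multiply (12), taken at $t=\theta/\sqrt{v_i(a)}$, by $2v_i(a)$. Sum over $\theta\in\Theta$ and over all $i,a$ with $v_i(a)>0$. Using (10) for the patterns with $z_\sigma<1$, we obtain

$$\sum_\sigma c_\sigma q_\sigma V_\sigma e^{z_\sigma^2/4}\le CN\sum_iD_i.\tag{13}$$

*Change of measure.* Fix $\sigma$, and put $b=\max(p_\sigma,q_\sigma)$ and $l=\ln(b/q_\sigma)\ge0$. We have

$$(p_\sigma-q_\sigma)^2(1+l)\le Cb\,d_\sigma.$$

By homogeneity this is a one-variable inequality, and it is checked in the same way as those before (9). The arithmetic-geometric mean inequality gives

$$|p_\sigma-q_\sigma||Y_\sigma|\le\frac{d_\sigma}\eta+C\eta\,\frac{bV_\sigma z_\sigma^2}{1+l}.$$

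From $\ln u\le u$ we get $z_\sigma^2/4\le l+\ln N+q_\sigma e^{z_\sigma^2/4}/(bN)$. Therefore

$$\frac{bV_\sigma z_\sigma^2}{4(1+l)}\le(1+\ln N)(p_\sigma+q_\sigma)V_\sigma+\frac1N\,q_\sigma V_\sigma e^{z_\sigma^2/4}.$$

Substitute these bounds into (11) and apply (10) and (13). Since $1+\ln N\le C\ln\ln s$, this proves (6). □

We use (6) until only a $1/s$ fraction of the variables is hidden. At that point a region has few hidden variables, and we can afford the factor two that (7) charges for each of them.

**Theorem 4.** *For $s\ge3$, $\ \Lambda(s)\le C\ln s\,\ln\ln s$.*

**Proof:** By continuity we may assume that $p$ is positive. For a set $S$ of variables define, with $x_S\sim p$,

$$\Psi_\sigma(S)=E\,d\big(p(\sigma\mid x_S),q(\sigma\mid x_S)\big),\qquad R(S)=E\,D\big(p(\cdot\mid x_S)\,\|\,q(\cdot\mid x_S)\big).$$

Theorem 3 applies to each pair of conditional distributions. We give the variables of $S$ one-letter alphabets and discard the patterns inconsistent with $x_S$. Its quantities relate to $\Psi$ and $R$ as follows.

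- By the chain rule, $D_i$ averages to $R(S)-R(S\cup\{i\})$.
- If $i\in\sigma$, then $d_{\sigma,i}$ averages to $\Psi_\sigma(S\cup\{i\})$. Indeed, only the value $a=\sigma_i$ contributes, and $p_i(a)\,d(p_\sigma/p_i(a),q_\sigma/q_i(a))=d_{\sigma,i}$.
- If $i\notin\sigma$, then $\Psi_\sigma(S)\le\Psi_\sigma(S\cup\{i\})$ by convexity, because revealing $x_i$ does not change $q(\sigma\mid x_S)$.

Reveal each variable at an independent exponential time of mean one, and let $S_t$ be the set revealed by time $t$. For every set function $g$,

$$\frac{d}{dt}Eg(S_t)=E\sum_i\big(g(S_t\cup\{i\})-g(S_t)\big).$$

Put $\Phi(t)=E\sum_\sigma c_\sigma\Psi_\sigma(S_t)$ and $\bar R(t)=ER(S_t)$. Inequality (6) gives

$$-\Phi'(t)\le\Phi(t)/\eta-C\eta\,(\ln\ln s)\,\bar R'(t).$$

Choose $\eta=T=\ln s$, multiply by $e^{t/\eta}$ and integrate over $[0,T]$. The function $\bar R$ is non-negative and decreases from $D(p\|q)$, so

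$$\Phi(0)\le e\,\Phi(T)+C\ln s\,\ln\ln s\;D(p\|q).\tag{14}$$

It remains to bound $\Phi(T)$. The set $S=S_T$ omits each variable independently with probability $1/s$. For $i\in\sigma$ and any set $A$, let

$$\Gamma_{\sigma,i}(A)=\big(\Psi_\sigma(A)-2\Psi_\sigma(A\cup\{i\})\big)_+,\qquad B_{\sigma,i}=\{j\in\sigma:j<i\}.$$

Add the missing variables of $\sigma$ to $S$ in increasing order. Once all are present $\Psi_\sigma$ vanishes, so

$$\Psi_\sigma(S)\le\sum_{i\in\sigma}2^{|B_{\sigma,i}\setminus S|}\,\Gamma_{\sigma,i}(S\cup B_{\sigma,i}).$$

The two factors of each term are independent. The first has mean at most $(1+1/s)^{s}\le e$. The second has mean

$$E[\Gamma_{\sigma,i}(S)\mid B_{\sigma,i}\subseteq S]\le(1-1/s)^{-(s-1)}E\,\Gamma_{\sigma,i}(S)\le e\,E\,\Gamma_{\sigma,i}(S).$$

Finally apply (7) conditionally on $x_S$, together with the inequality $\sum_iD_i\le D(p\|q)$ for product $q$. This gives

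$$\Phi(T)\le C\,E\sum_i\big(R(S)-R(S\cup\{i\})\big)\le C\,ER(S)\le C\,D(p\|q).$$

Since $\Phi(0)$ is the left side of (4), the theorem follows from (14). □

The loss depends neither on the number of variables nor on the alphabets. It gives a closed-form bound on the partition function and a Poisson-type tail bound.

**Theorem 5.** *Let $q$ be a positive product distribution and $\Lambda=\Lambda(s)$.*

*(a) Let $c$ be a packing of order at most $s$, and let $\phi_\sigma$ be real numbers that vanish wherever $c_\sigma$ does. Then*

$$\ln E_q\exp\sum_\sigma\phi_\sigma1_\sigma\le\frac1\Lambda\sum_{\sigma:\,c_\sigma>0}c_\sigma q_\sigma\big(e^{\Lambda\phi_\sigma/c_\sigma}-1\big).$$

*(b) Consider a family of patterns on at most $s$ variables each. Suppose that in every configuration each variable belongs to at most $k$ of the patterns that occur. Let $M$ be the number that occur, and $\mu=E_qM$. Then*

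$$q(M\ge t)\le\exp\Big(-\frac{d(t,\mu)}{k\Lambda}\Big)\qquad\text{for }t\ge\mu,$$

*and the same bound holds for $q(M\le t)$ when $0\le t\le\mu$.*

**Proof:** The left side of (a) equals $\max_p\{\sum_\sigma\phi_\sigma p_\sigma-D(p\|q)\}$. Apply (4), and then apply (1) to each pattern.

For (b), give each pattern weight $1/k$ and let $p$ be $q$ conditioned on the tail event, which we may assume is nonempty. Then $D(p\|q)$ is minus the logarithm of the probability of that event. Convexity and homogeneity give $\sum_\sigma d(p_\sigma,q_\sigma)\ge d(E_pM,\mu)\ge d(t,\mu)$, and (4) completes the proof. □

## 5 Approximating the Partition Function

When the potentials themselves form a light packing, the partition function can be approximated to any accuracy. Absorb the singleton potentials into a product distribution $q$, and shift every other potential to have minimum zero. Then $\pi\propto q\,e^{F}$, where $F=\sum_\sigma\phi_\sigma1_\sigma$ and $\phi_\sigma\ge0$. Define the *load of the model* as

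$$\epsilon=\max_{i,x}\sum_{r\ni i,\ |r|>1}\phi_r(x_r).$$

The maximum over configurations is taken after the sum. For example, if each variable names a partner and $\phi_{ij}=\epsilon\,1[x_i=j,\ x_j=i]$, then the load is $\epsilon$, whereas $\sum_{r\ni i}\max\phi_r=(n-1)\epsilon$.

> **Sampling a lightly loaded model.** Draw $x\sim q$. For $t=1,2,\dots$
>
> 1. Freeze each non-singleton region $r$ independently with probability $1-e^{-\phi_r(x_r)}$.
> 2. Redraw from $q_i$ every variable $i$ that lies in no frozen region.

Figure 1: *The sampler analyzed in Theorem 6. Each round takes one pass over the regions.*

**Theorem 6.** *Suppose a model of order $s$ has load $\epsilon$ with $\alpha:=\epsilon\Lambda(s)<1$. Then the chain in Fig. 1 is reversible for $\pi$, and its non-trivial eigenvalues lie in $[0,\alpha]$. Moreover, for every function $f$,*

$$\operatorname{Var}_\pi f\le\frac1{1-\alpha}\sum_iE_\pi\operatorname{Var}(f\mid x_{-i}),\tag{15}$$

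*so single-site Gibbs sampling has relaxation time at most $n/(1-\alpha)$. For $\alpha$ bounded away from one, $Z$ has a fully polynomial randomized approximation scheme.*

**Proof:** Expand (4) to second order at $p=q(1+t(f-E_qf))$. For the packing $\phi/\epsilon$ this gives

$$\sum_\sigma\phi_\sigma q_\sigma\big(E_q[f\mid\sigma]-E_qf\big)^2\le\alpha\operatorname{Var}_qf.\tag{16}$$

This holds for every product distribution, since we may restrict the alphabets to its support.

Draw $x\sim\pi$. Given $x$, draw independent Poisson variables $\omega_\sigma$ with means $\phi_\sigma1_\sigma(x)$. The joint law is proportional to

$$q(x)\prod_\sigma\frac{(\phi_\sigma1_\sigma(x))^{\omega_\sigma}}{\omega_\sigma!}.$$

Hence the law $q^\omega$ of $x$ given $\omega$ is $q$ conditioned on the patterns with $\omega_\sigma>0$, which is a product distribution. The chain in Fig. 1 is $x\to\omega\to x'$. Its transition operator $\Pi$ is self-adjoint and positive semidefinite in $L^2(\pi)$. All its entries are positive, because $\omega=0$ is always possible.

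Let $f$ be an eigenfunction with mean zero, variance one and eigenvalue $\theta<1$. Put $g(\omega)=E[f\mid\omega]$. Then $Eg^2=\theta$ and $E[g\mid x]=\theta f$, so

$$E\operatorname{Var}(f\mid\omega)=1-\theta,\qquad E\operatorname{Var}(g\mid x)=\theta(1-\theta).$$

We use the Poincaré inequality for independent Poisson variables with means $m_\sigma$ [17]. For bounded $g$ it states that

$$\operatorname{Var}g\le\sum_\sigma m_\sigma E\big(g(\omega+e_\sigma)-g(\omega)\big)^2,$$

where $e_\sigma$ is a unit vector. Apply it given $x$, and observe that $g(\omega+e_\sigma)=E_{q^\omega}[f\mid\sigma]$. Averaging over $x$ given $\omega$, and then using (16), we obtain

$$\theta(1-\theta)\le E\sum_\sigma\phi_\sigma q^\omega_\sigma\big(E_{q^\omega}[f\mid\sigma]-E_{q^\omega}f\big)^2\le\alpha(1-\theta).$$

Thus $\theta\le\alpha$. Consequently, for every $f$,

$$(1-\alpha)\operatorname{Var}_\pi f\le E\operatorname{Var}(f\mid\omega)\le\sum_iE\operatorname{Var}(f\mid\omega,x_{-i})\le\sum_iE\operatorname{Var}(f\mid x_{-i}).$$

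The middle step is the Efron–Stein inequality for $q^\omega$. This proves (15).

Since $0\le F\le\epsilon n\le n$, we have $q/\pi\le e^n$. After $t$ rounds the total variation distance from $\pi$ is therefore at most $\alpha^te^{n/2}$. The same holds for each $\pi_j\propto q\,e^{jF/n}$ with $0\le j\le n$. Finally, $Z$ is a known multiple of

$$E_qe^F=\prod_{j=0}^{n-1}E_{\pi_j}e^{F/n}.$$

Each factor is the mean of a variable with values in $[1,e]$. Polynomially many samples estimate all the factors within relative error $\delta/(2n)$, and hence $Z$ within relative error $\delta$. □

## 6 Analytical Evaluation

We first compare Theorem 2 with bounds that use constant numbers. Call real numbers $\kappa_r$, of either sign, *valid* if $H(p)\le\sum_r\kappa_rH(p_r)$ for all distributions over all finite alphabets. Constant fractional coverings are valid. So are the counting numbers of tree and hypertree reweighting [25], conditional entropy decompositions [14], weighted mini-buckets [18] and the entropy approximation of [22]. We grant these methods exact optimization over true distributions, and set

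$$\tilde U(\kappa)=\max_p\Big\{\sum_rE_p\phi_r+\sum_r\kappa_rH(p_r)\Big\}.$$

Our test is a clustering model. Fix $k\ge2$ and let $k$ divide $n$. Variable $i$ names a $k$-set containing $i$, so it has $Q=\binom{n-1}{k-1}$ states. The regions are the singletons and the $k$-sets, with each $k$-set joined to its members in $G$.

A state of a $k$-set $B$ is *full* if all members of $B$ name $B$, and *partial* if some but not all do. Partial states have potential $-k\ln(nQ)$, and all other potentials are zero. The trivial upper bound on $\ln Z$ is $n\ln Q$.

**Theorem 7.** *For this model and large $n$, there are numbers $c$ satisfying (3) with*

$$U(c)\le\ln Z+n=(1+o(1))\ln Z.$$

*If $K=o(n)$, then uniformly over all valid $\kappa$ supported on regions of size at most $K$,*

$$\tilde U(\kappa)\ge(1-o(1))\,n\ln Q=(k-o(1))\ln Z.$$

**Proof:** Let $c=1$ on the full and partial states, and $c=0$ elsewhere. Each variable is covered by the set it names, so (3) holds.

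Take $b\in L(G)$, and let $\beta_B$ be the belief of the full state of $B$. For $i\in B$ we have $\beta_B\le b_i(B)$, so $\sum_B\beta_B\le n/k$. There are $nQ/k$ sets, and $-\beta\ln\beta\le\beta(\ln Q-1)+1/Q$. Hence the full states contribute at most $(n/k)\ln Q$ to the objective. There are at most $(nQ)^k$ partial states, and each contributes at most $(nQ)^{-k}$. Thus

$$U(c)\le\frac nk\ln Q+1.$$

Every partition into $k$-sets gives a configuration of weight one. With $m=n/k$, Stirling's bounds give

$$Z\ge\frac{n!}{k!^{\,m}\,m!}\ge e^{m-n}Q^m.$$

This proves the first claim, and shows that $\ln Z=(1+o(1))(n/k)\ln Q$.

For the second claim, let $p$ be uniform over these partitions. By symmetry $H(p_r)=g(|r|)$ for some function $g$. Its increments $\delta_t=H(x_t\mid x_{<t})$ are non-negative and non-increasing. For $u\le K$,

$$g(u)=\delta_K\,u+\sum_{t<K}(\delta_t-\delta_{t+1})\min(u,t).$$

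Test the validity of $\kappa$ on the values of a uniformly random polynomial of degree less than $t$ at $n$ points of a finite field. This gives $\sum_r\kappa_r\min(|r|,t)\ge t$ for every $t\le n$. Hence $\tilde U(\kappa)\ge\sum_r\kappa_rg(|r|)\ge n\delta_K$.

With probability at least $1-kK/n$, element $K$ lies outside the blocks of $1,\dots,K-1$. Given those blocks, its own block is then uniform among at least $\binom{n-kK}{k-1}$ sets. Therefore $\delta_K\ge(1-o(1))\ln Q$. □

The same $p$ serves for every $\kappa$, so taking a minimum over counting numbers inside the program does not help.

We next show that the losses in Theorems 4 and 6 cannot be removed. The construction follows the law of the iterated logarithm. Regions of widely separated sizes reward the same rare deviation, and no configuration can make that deviation common at two sizes.

**Theorem 8.** *For every sufficiently large $s$ and all large even $n$, there is a binary model of order at most $s$ and load at most $C/\ln\ln s$ on which Gibbs sampling has relaxation time $e^{\Omega_s(n)}$. Consequently,*

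$$\Lambda(s)\ge\frac{\ln\ln s}{C}.$$

**Proof:** Fix an integer $z\ge2$, and let

$$s_j=(16z^2)^{2j},\qquad A_j=\{u:\ z\sqrt{s_j}\le|u|\le2z\sqrt{s_j}\},\qquad j\ge1.$$

Let $P_j(m)$ be the probability that a sum of $s_j$ independent signs of mean $m$ lies in $A_j$. At $m=0$, Stirling's bounds give each even value $u\in A_j$ probability at least $(2s_j)^{-1/2}e^{-u^2/s_j}$. Thus $P_j(0)\ge e^{-4z^2}$.

Let $J$ be the least integer with $\sum_{j\le J}P_j(0)\ge1$. This sum is at most two. Also $J\le\lceil e^{4z^2}\rceil$, so $\ln\ln s_J\le5z^2$.

Put $\gamma=2/(z^2-1)$. On $\{-1,1\}^n$, give every set $r$ of size $s_j$, for $j\le J$, the potential

$$\phi_r(x_r)=\gamma\binom{n-1}{s_j-1}^{-1}\,1\Big[\sum_{l\in r}x_l\in A_j\Big].$$

*The load.* Let $m$ be the average of $x$. As $n\to\infty$, sampling without replacement may be replaced by independent sampling, uniformly in $x$. Up to $o(1)$, the load at $i$ is therefore $\gamma\sum_{j\le J}\tilde P_j(m)$. Here $\tilde P_j(m)$ is the probability that $x_i$ plus $s_j-1$ independent signs of mean $m$ lies in $A_j$. By symmetry, $\tilde P_j(0)=P_j(0)$.

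We compare likelihoods using $1+u\le e^{u-u^2/4}$ on $[-1,1]$. With $a_j=|m|\sqrt{s_j}$, this gives

$$\tilde P_j(m)\le e^{5/4}\exp\big(2za_j-a_j^2/4\big)\,P_j(0).$$

The exponent $2za_j-a_j^2/4$ is at most one unless $1/(2z)<a_j<8z$. That happens for at most one $j$, since $a_{j+1}=16z^2a_j$. For large $n$ the load is therefore at most

$$\gamma(1+2e^{9/4})+o(1)\le21\gamma.$$

*The bottleneck.* The configurations with average $m$ have total weight $e^{nW(m)+o(n)}$, where

$$W(m)=\gamma\sum_{j\le J}\frac{P_j(m)}{s_j}+H\Big(\frac{1+m}2,\frac{1-m}2\Big).$$

For a sum $u$ of $s_j$ unbiased signs,

$$P_j''(0)=E\big[(u^2-s_j)1_{A_j}(u)\big]\ge(z^2-1)s_jP_j(0).$$

The entropy term has second derivative $-1$ at zero. Hence $W$ is even and $W''(0)\ge1$, so zero is not its maximum. It follows that $\pi(\sum_ix_i=0)\le e^{-\Omega_z(n)}$.

The function $f=\operatorname{sign}(\sum_ix_i)$ has variance tending to one, while

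$$\sum_iE\operatorname{Var}(f\mid x_{-i})\le n\,\pi\Big(\sum_ix_i=0\Big).$$

The relaxation time is thus exponential. Theorem 6 now forces $21\gamma\Lambda(s_J)\ge1$. Given $s$, choose the largest $z$ with $5z^2\le\ln\ln s$ to obtain both claims. □

## 7 Related Work

The bound we generalize is due to [16], and it rests on the entropy inequalities of [8, 12, 19]. Our proof of Theorem 1 modifies the chain rule proof of Llewellyn and Radhakrishnan [21]. The bounds of [14, 18, 22, 25] use other counting numbers, and [20] adapts counting numbers to the model. In all of these works a region has one number for all its states. Theorem 7 shows that larger regions, negative numbers and exact tightening together cannot compensate for this restriction.

Finner's inequality [11] and the read-$k$ tail bound [13] count every function that involves a variable, including patterns that do not occur. Under the hypothesis of Theorem 5(b), an occurring pattern meets at most $ks$ occurring patterns. The best upper tail bound we know under that hypothesis is Warnke's [26], which has $ks$ where we have $k\Lambda(s)$. The bounds for decision forests in [2] allow an average-case hypothesis, but depend polynomially on the depth. The level-one inequality of Schramm and Steif [24] is a variance analogue of (6) for decision trees. A packing need not come from decision trees.

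Several known ideas enter Theorems 3 and 4. The tilted measures come from the self-normalized supermartingale of Bercu and Touati [3], and the geometric grid of tilts is standard in proofs of the law of the iterated logarithm. Integrating a first-order estimate along a random localization is the approach of [5, 7].

Dobrushin's condition [9] and the criterion of Anari et al. [1] guarantee rapid mixing when, respectively, the total influence on a variable or the norm of the Hessian of $F$ is below a constant. The parity potential $\epsilon(1+\prod_{i\le s}x_i)/2$ has load $\epsilon$, total influence $(s-1)\tanh(\epsilon/2)$ and Hessian norm $(s-1)\epsilon/2$. In terms of the load, both criteria therefore stop at order $1/s$, while Theorem 6 reaches order $1/(\ln s\ln\ln s)$. They do cover some models that ours does not, such as spin glasses in the case of [1]. Conditions on $\sum_{r\ni i}\max|\phi_r|$ give no guarantee at any fixed load, as the partner example of Section 5 shows.

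The sampler in Fig. 1 is an auxiliary variable method in the style of Edwards and Sokal [10]. Poisson auxiliary variables appear in [27]. Guo and Pan [15] recently used a similar freezing of edges to factorize entropy in pairwise models. Our eigenvalue argument is close in spirit to the trickle-down theorem for field dynamics [6]. The new input is (16), which holds for state-dependent weights under every conditioning that the sampler produces.

## 8 Conclusions and Discussion

Covering numbers may depend on the states of their regions. Coverage in every configuration is necessary and sufficient for the entropy bound, and convexity is preserved. Under-covering, which costs nothing for constant numbers, costs a factor $\Lambda(s)$ that grows very slowly with the order of the model.

We have not determined the exact order of $\Lambda(s)$. Our bounds place it between $\ln\ln s$ and $\ln s\ln\ln s$, up to constants. They likewise place the critical load for rapid Gibbs sampling between the reciprocals of these quantities. The extra logarithm arises from integrating (6) over a time interval of length $\ln s$, and we do not know whether it is necessary.

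Theorem 6 measures each potential from its minimum, so it favors rare rewards over rare penalties. The bound of Theorem 5(a) treats both signs alike. It remains open whether rapid mixing holds under the symmetric condition that $\sum_{r\ni i}|\phi_r(x_r)|$ is inverse polylogarithmic in $s$ in every configuration.
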